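# The Monopoly Thresholds of Blockchain Mining Games: Gap Tolerance under Private Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mining strategies are usually evaluated by their asymptotic share of the chain. We show that this payoff can misrepresent optimal play for an exponentially long time. We consider one strategic miner of power $p<1/2$ who may hide blocks. He faces a continuum of honest miners, who leave their branch only when it is more than $g$ blocks behind and who break ties independently at random.

Up to logarithmic factors, the power needed to own asymptotically the whole chain is $g^{-2}$, while the power needed to own almost all of it within polynomially many turns is $g^{-1}$. For $p=g^{-\alpha}$ with $1<\alpha<2$ and $g\to\infty$, the optimal asymptotic share is one, yet every strategy has vanishing expected share for $\exp(\Omega(g^{\alpha-1}))$ turns.

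If the tolerance is a nondecreasing, polynomially bounded function of the branch length $\ell$ that is not $O(\log \ell)$, every positive power has optimal asymptotic share one. Finally, inertial mining, which is an equilibrium for large inertia when ties are broken by a public coin, can be monopolized by a small miner when the inertia is large and many honest miners use private coins.

## 1 Introduction

Since the work of Eyal and Sirer [4], a miner's payoff has commonly been defined as his limiting fraction of the longest chain. Jofré, Pardo, Salas, Verdugo and Verschae [8] asked whether such limits are reached soon enough to matter. For two players under immediate release, they bounded the mixing time in terms of the *gap tolerance*, the deficit that a miner accepts before capitulating. They also constructed a slowly mixing policy, and observed that a stubborn majority miner can drive the honest player out of the market. They left hidden blocks, simultaneous blocks and a closer study of monopolization for later work.

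A slow policy does not by itself invalidate the asymptotic model, since nobody has to play it. The decisive question concerns the value of the game. Can the best asymptotic payoff be far above anything that any strategy achieves in a reasonable time?

We show that it can when the gap tolerance belongs to the honest miners. This is a natural case, because reluctance to change branches is a well-known defense against hidden blocks. It underlies penalties for deep reorganizations [1] and the inertial mining protocol of Mueller-Frank, Pan and Tamuz [11]. However, it also lets a strategic miner divide the honest miners, and miners who are reluctant to switch stay divided for a long time.

### 1.1 Our Contribution

We study one strategic miner of power $p<1/2$ against a continuum of honest miners who break ties independently and uniformly. Let $V_n$ be his optimal expected share after $n$ turns, and $V_\infty$ his optimal asymptotic share. Both are taken over all history-dependent strategies, with any number of hidden branches.

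For a constant tolerance $g$, we determine the monopoly threshold on two time scales.

- **Infinite horizon.** For large $g$, we have $V_\infty=1$ whenever $p\ge 20\ln g/g^2$ (Theorem 1). Conversely, $V_n\le 13(g+1)^2p$ for every $n\le\infty$ (Theorem 3).
- **Polynomial horizon.** If $p\ge C\ln^2 g/g$, then $V_n=1-o(1)$ once $n\gg g^2$ (Theorem 5). If $p\le 1/(g\ln^2g)$, then $V_n=o(1)$ for every $n$ polynomial in $g$ (Corollary 1).

For $p=g^{-\alpha}$ and $g\to\infty$ there are therefore three regimes.

| Exponent | Asymptotic value | Finite horizons |
|---|---|---|
| $0<\alpha<1$ | $V_\infty=1$ | $V_n\to1$ if $n/g^2\to\infty$ |
| $1<\alpha<2$ | $V_\infty=1$ | $V_n\to0$ uniformly for $n\le \exp(c\,g^{\alpha-1})$ |
| $\alpha>2$ | $V_\infty\to0$ | $V_n\to0$ uniformly in $n$ |

The middle regime comes from a hitting time bound valid for all strategies (Theorem 4). Honest groups can coexist for long only if their powers are almost equal. This ties the growth rate of the chain to the reciprocal of an integer, and increasing that integer requires an unlikely burst of strategic blocks.

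The discrepancy also occurs at fixed power. For every nondecreasing, polynomially bounded tolerance function that is not $O(\log\ell)$, we have $V_\infty=1$ for all $p>0$ (Theorem 2). If the tolerance applies only to branches of length at least $d$, then $V_n\le p/(1-p)+o(1)$ for $1\ll n\ll(4p(1-p))^{-d}$ (Theorem 6). We also show that the public coin in inertial mining cannot be replaced by private ones (Proposition 2).

### 1.2 Related Literature

Kiayias et al. [9] formulated mining as a stochastic game. Sapirshtein et al. [14] computed near-optimal selfish strategies from truncated models. Lee [10] recently proved that the truncation error decays exponentially for fixed $p<1/2$. In these works honest miners follow the longest chain. The security threshold of that rule is known, and tends to $1/2$ with the network delay [3, 7].

Mueller-Frank, Pan and Tamuz [11] prove that sufficiently large inertia gives an equilibrium whenever every miner has power below $1/2$. Their miners share a randomization device, so they never disagree. We study what happens without it.

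Dividing the honest power is an established idea, and it is folklore that history-dependent fork choice can split a network. The balance attack of Natoli and Gramoli [12] delays messages between groups of miners. The closest precedent for our strategy is the attack of Wang, Azouvi and Vukolić [15] on Filecoin, which splits the honest miners by equivocation while building a private chain. In our game there are no message delays and every block costs a mining race. Bahack [2] gave an earlier attack in which any positive power eventually rewrites history, by manipulating the difficulty.

The potential in Theorem 2 is adapted from balanced allocations [13]. Proposition 1 and the upper bound in Theorem 6 use standard chain quality and common prefix arguments [6].

## 2 Preliminaries: The Mining Game

Player 1 has power $p\in(0,1/2)$. The remaining power $q=1-p$ belongs to a population of honest miners of total mass one, which is a continuum unless stated otherwise. Initially everybody mines the root, which has height $0$. As in [8], a turn has three steps.

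1. Player 1 selects a public block or one of his hidden blocks. With probability $p$ he attaches a new hidden block to it. Otherwise an honest miner, drawn according to mass, attaches a block to its mining block and publishes it.
2. Having seen the outcome, player 1 publishes any of his blocks, together with their ancestors.
3. Every honest miner updates its mining block.

Time $t$ means the end of turn $t$. We write $h(B)$ for the height of a block $B$, $H_t$ for the height of the public tree, and $S_t$ for the number of races won by player 1. The words *leaf* and *deepest* refer to the public tree.

**Definition 1.** A *gap tolerance* is a nondecreasing function $g:\{1,2,\dots\}\to\{0,1,\dots\}$. A deepest block $B^*$ *defeats* a leaf $B\ne B^*$ if
$$h(B^*)-h(B)>g(\ell),$$
where $\ell$ is the distance from $B$ to the last common ancestor of $B$ and $B^*$. In Step 3, an honest miner acts as follows.

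- (i) It moves to a deepest descendant of its block, staying put if that block is a leaf.
- (ii) If the resulting leaf is defeated, it *capitulates* to one of the blocks that defeat it.

The case $g\equiv0$ is the longest chain rule, called Frontier in [8, 9]. Without forks, all tolerances give the same behavior. We write $\bar g=\sup_\ell g(\ell)$, and identify a constant tolerance with its value.

**Definition 2.** Ties are *private* if every miner makes its choices in (i) and (ii) independently and uniformly. In a continuum, miners with the same options then split into parts of equal mass. Ties are *common* if miners with the same options make the same choice.

Unless stated otherwise, ties are private. This is the uniform tie-breaking proposed in [4].

### 2.1 Payoff Functions

Let $G_n$ be the fraction of blocks owned by player 1 in a longest public chain at time $n$, not counting the root. Set $G_n=0$ if $H_n=0$. The choice among longest chains does not affect our results. Define
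$$V_n=\sup \mathbb E(G_n),\qquad V_\infty=\sup\mathbb E\Big(\liminf_{n\to\infty}G_n\Big),$$
where the suprema range over all randomized, history-dependent strategies. Fatou's lemma gives $V_\infty\le\liminf_n V_n$.

Following [8], a block is *validated* if from some turn on all miners select only its descendants.

**Definition 3.** Player 1 *can monopolize* if, for every $\varepsilon>0$, he has a strategy under which the following holds with probability at least $1-\varepsilon$: $G_n\to1$, infinitely many blocks are validated, and only finitely many validated blocks are honest.

In that case $V_\infty=1$.

### 2.2 Discussion of the Model

Powers and rewards are constant, no maximum fork depth is imposed, and honest miners keep to their policy. Our attacks require no control of the network, but they do require honest miners to resolve ties differently. With common ties the usual bound survives.

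**Proposition 1.** With common ties and any gap tolerance, $V_n\le p/q+2/\sqrt n$.

*Proof.* All honest miners share one block, whose height increases with each honest race. Hence $H_n\ge n-S_n$, and $G_n\le f(S_n/n)$ for $f(x)=\min\{1,x/(1-x)\}$. The function $f$ is 4-Lipschitz, and $\mathbb E|S_n/n-p|\le 1/(2\sqrt n)$. ∎

The upper bounds in Sections 4 and 5 hold for every honest population, finite or not, and for *arbitrary ties*, meaning that player 1 may make every tie-breaking choice himself.

We use the Chernoff and Azuma–Hoeffding inequalities, and Freedman's inequality [5] in the following form. If a martingale starts at $0$, has increments bounded by $1$ in absolute value, and has total conditional variance at most $v$, then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2v+2x/3))$.

## 3 A Markov Model for a Divided Population

Player 1 will divide the honest miners among $k$ branches, which slows the public chain by a factor of about $k$. He uses the time gained to prepare the next division.

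### 3.1 Description of the Rounds

Fix integers $k\ge2$ and $m\ge L\ge1$, and let $\theta\in\{0,1/2\}$. Put
$$M=m+g(L+m)+1,\qquad \kappa=M+(k-1)L.$$
A *broom* on a block $Z$ is a path of $M-L$ blocks attached to $Z$, called the *handle*, followed by $k$ disjoint paths of $L$ blocks. It has $\kappa$ blocks, and its $k$ *tips* lie $M$ levels above $Z$. Player 1 keeps a hidden *stock* of brooms. He builds them in order, each on the first tip of the previous one.

A *round* starts with the honest miners divided equally among the tips of a published broom, these tips being the only deepest blocks. In each turn, with probability $\theta$, player 1 mines on the leaf of a shortest one of the $k$ branches and publishes the block if he finds it. We call such a block a *push*. Otherwise he mines for his stock. The round ends when some branch has grown by $m$ blocks.

Let $X$ be the number of blocks added to the stock during a round. Every public block of the round extends one of the $k$ leaves, so there are at most $km$ of them. Thus the round has finite expected duration. Its law does not depend on the earlier history, because honest miners move only to descendants or to deepest blocks.

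**Lemma 1.** If $\mathbb E(X)>\kappa$, then player 1 can monopolize.

*Proof.* Fix $s\ge1$. At first player 1 publishes nothing, and after each honest block he restarts his stock on the unique leaf. Almost surely he eventually wins $s\kappa$ consecutive races. He then publishes the first broom, and a round begins.

In the last turn of each round he publishes the next broom, provided it is complete. Its tips become the only deepest blocks. A miner whose block is an ancestor of this broom chooses among the tips in (i). Any other miner is, after (i), on a leaf with $\ell\le L+m$ and a deficit of at least $M-m>g(L+m)$. That leaf is defeated by all $k$ tips. The population is therefore divided equally, and a new round begins.

Let $X_1,X_2,\dots$ be independent copies of $X$. The probability that the next broom is always complete equals
$$\mathbb P\big((s-1)\kappa+X_1+\dots+X_i\ge i\kappa\ \text{ for all } i\ge1\big).$$
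By the strong law of large numbers, this tends to $1$ as $s\to\infty$.

On that event, every longest chain consists of a fixed prefix, a growing run of blocks of player 1, and at most $m$ further blocks. The validated blocks are those on the infinite path through the handles. ∎

### 3.2 The Asymptotic Value

**Theorem 1.** For every sufficiently large constant tolerance $g$, player 1 can monopolize whenever $p\ge20\ln g/g^2$.

*Proof.* Take $L=1$, $\theta=0$ and $m=w+\lfloor g/2\rfloor+1$, for an integer $w$ chosen below. Until the first capitulation in a round, honest blocks land on independent uniform branches. Extend these choices to an infinite independent sequence, and let $Y_j(r)$ count the occurrences of branch $j$ among its first $r$ terms.

By Freedman's inequality, $|Y_j(r)-r/k|\le g/2$ holds for all $j$ and all $r\le kw$, except with probability at most
$$\eta=2k\exp\Big(-\frac{g^2}{8w+4g/3}\Big).$$
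On this event, during the first $kw$ honest blocks nobody capitulates and no branch grows by $m$. So the round contains at least $kw$ honest blocks. By Wald's identity, $\mathbb E(X)$ is $p/q$ times the expected number of honest blocks in a round. Lemma 1 therefore applies if
$$\frac pq\,kw(1-\eta)>\kappa=w+\lfloor g/2\rfloor+g+k+1. \tag{1}$$

Choose $k=g^2$ and $w=\lfloor g^2/(18\ln g)\rfloor$. Then $\eta=g^{-1/4+o(1)}$, $\kappa=(1+o(1))k$ and $pw\ge 10/9-o(1)$. Hence (1) holds for large $g$. ∎

Condition (1) is explicit. For $g=100$, take $k=1000$ and $w=110$. Then $\eta<0.104$ and $\kappa=1261$, so $1.3\%$ of the power suffices.

When the tolerance grows with the branch length, pushes can keep the branches together much longer.

**Theorem 2.** Suppose that $g(\ell)=O(\ell^B)$ for some integer $B\ge1$, and that $\limsup_{\ell\to\infty}g(\ell)/\ln\ell=\infty$. Then player 1 can monopolize for every $p\in(0,1/2)$.

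*Proof.* Take
$$\theta=\tfrac12,\quad w=L^2,\quad m=2w+1,\quad k=L^{2B},\quad x=\min\{g(L),w\}.$$
Then $\kappa=O(kL)$. Put $\beta=(p/2)/(q+p/2)$ and $\lambda=\beta/4$.

Until the first capitulation, each public block extends a shortest branch with probability $\beta$, and a uniform branch otherwise. Continue this allocation process indefinitely, and let $Y_j$ be the growth of branch $j$. Define
$$\Phi=\sum_je^{\lambda Y_j},\qquad \Psi=\sum_je^{-\lambda Y_j},\qquad \Gamma=\Phi\Psi=\sum_{i,j}e^{\lambda(Y_i-Y_j)}.$$
A uniform step multiplies each term with $i\ne j$ by $1+(2\cosh\lambda-2)/k\le1+2\lambda^2/k$ in expectation.

For a push, let $y=\min_jY_j$, so that $\Psi\le ke^{-\lambda y}$. The push lowers $\Psi$ by $(1-e^{-\lambda})e^{-\lambda y}\ge\lambda\Psi/(2k)$. It raises $\Phi$ by $(e^\lambda-1)e^{\lambda y}\le k/\Psi$. The new value of $\Gamma$ is thus at most $(1-\lambda/(2k))\Gamma+k$.

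Since $2\lambda^2=\beta\lambda/2$, the expected increase of $\Gamma$ in one step is at most $k$. Hence $\Gamma_r+k(kw-r)$, for $0\le r\le kw$, is a nonnegative supermartingale starting at $k^2(1+w)$. By the maximal inequality, two branches differ by more than $x$ during the first $kw$ steps with probability at most
$$k^2(1+w)e^{-\lambda x}.$$
By hypothesis, this is less than $1/2$ for arbitrarily large $L$.

Outside this event nobody capitulates during those steps, since $\ell\ge L$ between any two branches. No branch grows by more than $w+x<m$ either. So the round contains at least $kw$ public blocks. By Wald's identity, $\mathbb E(X)$ is $\beta$ times the expected number of public blocks. Therefore $\mathbb E(X)\ge\beta kL^2/2>\kappa$ for a suitable $L$, and Lemma 1 applies. ∎

**Remark 1.** Both theorems also hold for $N$ honest miners of equal mass, once $N$ is large enough in terms of $p$ and $g$. Each miner picks a tip afresh in every round, so the rounds remain independent and identically distributed. As $N\to\infty$, the masses on the tips converge in probability to $1/k$. Our estimates concern only the first $kw$ public blocks of a round, so the strict inequality $\mathbb E(X)>\kappa$ persists.

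## 4 Convergence Study for the Value of the Game

We now need bounds valid for every strategy. A *group* is the set of all honest miners on one block, provided it has positive mass. We then call that block *occupied*. Let $J_t$ be the number of groups at time $t$.

A group *survives* a turn if the same set of miners is a group afterwards, and its block is either unchanged or the block it has just found. Otherwise it *ends*. A group present after a turn that is not a survivor is *new*.

While a group survives, its mass is constant and its height grows by exactly the number of blocks it finds. Every group is on an undefeated leaf, so its height lies in $[H_t-\bar g,H_t]$.

Let $a_t$ be the number of blocks of player 1 that are published in turn $t$ and occupied at time $t$.

**Lemma 2.** For any population and arbitrary ties, $J_t-J_{t-1}\le a_t$. The number of new groups in turns $s+1,\dots,t$ is at most
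$$3\sum_{u=s+1}^ta_u+J_s-J_t.$$

*Proof.* A miner can move only to a block published in the current turn. For (i), this holds because its block was a leaf. For (ii), an old block that is deepest now was deepest before, and did not defeat the miner's block. Move (i) can only increase $\ell$ and decrease the deficit, so that old block does not defeat the resulting leaf either.

Whether a miner moves at all depends only on its block. Hence every group on an old block is a survivor, and the number $\nu_t$ of new groups is at most $a_t+1$. If an honest block is found, its parent is vacated. This gives $J_t-J_{t-1}\le a_t$.

It suffices to prove $\nu_t+J_t-J_{t-1}\le3a_t$ and sum over turns. The two bounds above imply this unless $a_t=0$ and $\nu_t=1$. In that case all moving miners go to the new honest block. They include the group that found it. Since that group does not survive, they include another group too. Thus $J_t\le J_{t-1}-1$. ∎

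### 4.1 A Bound for Every Horizon

**Theorem 3.** If $\bar g<\infty$, then for any population and arbitrary ties,
$$V_n\le13(\bar g+1)^2p\qquad\text{for all }n\le\infty.$$

*Proof.* Fix a strategy and a finite $n$. By Lemma 2, the number $\nu$ of new groups up to time $n$ is at most $3S_n$.

Keep the groups matched in pairs, with at most one left over, and dissolve a pair only when one of its members ends. By time $n$, exactly $\nu+1-J_n$ groups have ended. So the number of pairs ever formed is at most $\nu+1-J_n+\lfloor J_n/2\rfloor\le\nu$.

Consider a pair from the time it is formed. Let $Z$ start at the height of the heavier group minus that of the other. Let it move by $+1$ when the heavier set of miners finds a block, and by $-1$ when the other does. This is a random walk with nonnegative drift, and $|Z|\le\bar g$ while the pair exists. Inside that interval, $(Z+\bar g)^2$ increases by at least one per step in expectation. The expected exit time is therefore at most $(2\bar g+1)^2$. Summing over pairs, paired groups find at most $3(2\bar g+1)^2pn$ blocks in expectation.

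The left-over group can change only when a new group appears. These times cut the turns into at most $\nu+1$ intervals. In an interval $(s,t]$, the left-over group finds blocks of distinct heights in $(H_s-\bar g,H_t]$, and in the first interval the term $\bar g$ is absent. Left-over groups thus find at most $H_n+3\bar gS_n$ blocks in total.

Counting all $n$ blocks gives
$$\mathbb E(n-H_n)\le\big(1+3\bar g+3(2\bar g+1)^2\big)pn\le12(\bar g+1)^2pn.$$
Adding $n-H_n$ to the numerator and denominator of $G_n$ shows that $G_n\le(S_n+n-H_n)/n$. This proves the bound for finite $n$, and Fatou's lemma gives it for $n=\infty$. ∎

### 4.2 Hitting Time of the Divided States

The strategy of Lemma 1 starts by waiting for a long run of luck. We show that when $p\ll1/g$, no strategy reaches a finely divided state quickly. Let
$$\sigma_K=\inf\{t:J_t\ge K\}.$$

**Theorem 4.** Let $g\ge1$ be a constant tolerance, and let $K$ be a positive multiple of $100$ with
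$$K\le10^{-7}\min\{g,\,1/(pg)\}.$$
For any population, arbitrary ties and every strategy,
$$\mathbb P(\sigma_K\le n)\le3ne^{-K/100}.$$

*Proof.* Write $\sigma=\sigma_K$, $b=K/100$ and $W=1000gK^2$. For each time $s$ we define three events, each of which fails with probability at most $e^{-b}$. We then show that if they all hold for every $s<n$, then $\sigma>n$.

**(a)** *Player 1 wins at most $b$ of the turns $s+1,\dots,s+2W$.*

This fails with probability at most $(2eWp/b)^b=(2\cdot10^5e\,pgK)^b\le e^{-b}$.

**(b)** *If $s+W\le\sigma$, then $H_{s+W}-H_s\ge g+b+1$.*

Let $\xi_u$ be the mass of the group that wins turn $u$, with $\xi_u=0$ if player 1 wins. For $u\le\sigma$, Cauchy–Schwarz shows that its conditional mean is at least $q/J_{u-1}\ge1/(2K)$. Since $\xi_u\in[0,1]$, the conditional mean of $e^{-\xi_u}$ is at most $1-(1-e^{-1})/(2K)\le e^{-0.3/K}$. Markov's inequality gives
$$\mathbb P\Big(t\le\sigma,\ \sum_{u=s+1}^t\xi_u\le\frac{t-s}{5K}\Big)\le e^{-(t-s)/(10K)}. \tag{2}$$
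The average height of the honest miners rises by at least $\xi_u$ in turn $u$, and lies in $[H_u-g,H_u]$. If $s+W\le\sigma$ and the event in (2) with $t=s+W$ does not occur, then $H_{s+W}-H_s\ge200gK-g\ge g+b+1$.

**(c)** *The fluctuations defined below satisfy $\sum_{i\le2K}\Delta_i<3gK$.*

List the groups present at time $s$, followed by the later ones in order of appearance. Let $\mu_i$ be the mass of the $i$-th group. For $i\le2K$, set
$$D_i(t)=\sum_{u=s+1}^t\mathbf 1\{i\text{ is present at time }u-1\}\big(\mathbf 1\{i\text{ wins turn }u\}-q\mu_i\big),$$
and let $\Delta_i=\max_{s\le t\le s+W}|D_i(t)|$.

If (c) fails, then $\sum_i\lfloor\Delta_i/g\rfloor\ge K$. So there is a vector $z\in\mathbb Z^{2K}$ with $\|z\|_1=K$ such that each $\operatorname{sgn}(z_i)D_i$ reaches $|z_i|g$ by time $s+W$.

Fix such a vector $z$. Stop each $\operatorname{sgn}(z_i)D_i$ when it reaches its level, and add these processes. Groups present at the same time are disjoint, so the sum is a martingale whose increments lie in predictable intervals of length two. By Azuma–Hoeffding, it is at least $gK$ at time $s+W$ with probability at most $e^{-g^2K^2/(2W)}=e^{-g/2000}$. There are at most $2^K\binom{3K}{K}\le16^K$ vectors $z$. Thus (c) fails with probability at most $16^Ke^{-g/2000}\le e^{-K}$.

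Now assume that (a), (b) and (c) hold for all $s<n$, and suppose that $\sigma\le n$.

*Step 1: old hidden blocks cannot be occupied.* Let $B$ be a block of player 1 found in turn $t'\le t-W$, where $t\le\sigma$. Let $s$ be the turn in which its nearest honest ancestor was found, with $s=0$ for the root. Put $j=\lfloor(t-s)/W\rfloor\ge1$.

Since $t'-s<jW$, event (a) gives $h(B)\le H_s+jb$. Event (b) gives $H_t\ge H_s+j(g+b+1)$. So $H_t-h(B)>g$, and $B$ is not occupied at time $t$.

The blocks counted by $a_t$ were therefore found in the last $W$ turns. Using (a) again,
$$\sum_{u=s+1}^ta_u\le b\qquad\text{whenever }t\le\sigma\text{ and }t-s\le W. \tag{3}$$
By Lemma 2, up to time $\sigma$ the process $J$ rises by at most $b$ over any stretch of at most $W$ turns.

*Step 2: the number of groups has a dominant value.* Let $I=\{s,\dots,s+W\}$ be a window of times before $\sigma$ throughout which $0.9K<J_t<K$. We claim that $J_t$ takes one value at all but fewer than $W/3$ times of $I$.

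By Lemma 2 and (3), at most $0.13K$ new groups appear in turns $s+1,\dots,s+W$, and hence at most $0.23K$ groups end. Thus fewer than $2K$ groups occur in $I$, and at least $K/2$ are present throughout. By (c), one of the latter has $\Delta_i\le6g$. Call its mass $\mu$. Its height stays within $g$ of $H$, so
$$|H_t-H_u-q\mu(t-u)|\le13g\qquad(u\le t\text{ in }I). \tag{4}$$

Now let $u_i$ and $t_i$ be the first and last times in $I$ at which group $i$ is present. Between them its height grows by $q\mu_i(t_i-u_i)+D_i(t_i)$. This is within $g$ of $H_{t_i}-H_{u_i}$. By (4),
$$q|\mu_i-\mu|(t_i-u_i)\le14g+\Delta_i.$$
The masses present at any time sum to one, and $q\ge1/2$. Therefore
$$\sum_{t\in I}|1-\mu J_t|\le\sum_i|\mu_i-\mu|(t_i-u_i+1)\le\sum_i(29g+2\Delta_i)\le64gK.$$
In particular $|1-\mu J_t|\le1/2$ for some $t\in I$, which gives $\mu\ge1/(2K)$. Dividing by $\mu$,
$$\sum_{t\in I}|1/\mu-J_t|\le128gK^2.$$
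Let $j^*$ be an integer nearest to $1/\mu$. Each time with $J_t\neq j^*$ contributes at least $1/2$ to this sum. There are at most $256gK^2<W/3$ such times, which proves the claim.

*Step 3: the dominant value cannot change.* Let $\rho$ be the last time before $\sigma$ with $J_\rho\le0.9K$. Since $J_\sigma-J_\rho\ge10b$, Step 1 gives $\sigma-\rho>9W$.

Step 2 applies to every window inside $\{\rho+1,\dots,\sigma-1\}$. Two consecutive windows share $W$ times, of which fewer than $2W/3$ are exceptional for one or the other. So all these windows have the same dominant value.

By Step 1, however, $J_t\le0.9K+2b=0.92K$ throughout the first window, and $J_t\ge K-2b=0.98K$ throughout the last. This contradiction proves the theorem. ∎

**Corollary 1.** There are absolute constants $c,C>0$ with the following property. For every constant tolerance $g\ge2$, any population, arbitrary ties and all finite $n$,
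$$V_n\le\frac{C\ln g}{g}+Cn\exp\Big(-c\min\Big\{g,\frac1{pg}\Big\}\Big).$$

*Proof.* Take $c=10^{-9}$ and the largest $K$ allowed in Theorem 4. If there is none, the bound is trivial for $C\ge e$. Otherwise $pK\le1/g$, and the event $\{\sigma_K\le n\}$ contributes at most the second term.

If $H_n>n/(5K)$, then $G_n\le5KS_n/n$. This case contributes at most $5pK\le5/g$.

It remains to consider the event that $\sigma_K>n$, $H_n\le n/(5K)$ and $S_n\ge1$. Since $H_n\ge\sum_{u\le n}\xi_u$, inequality (2) bounds its probability by $\min\{pn,e^{-n/(10K)}\}$. Splitting at $n=10K\ln g$ shows that this is at most $10\ln g/g$. ∎

### 4.3 Fast Monopolization

Slightly above $p=1/g$, player 1 can divide the population without any unusual luck.

**Theorem 5.** There is an absolute constant $C$ such that, for every constant tolerance $g\ge2$ and every $p\in[C\ln^2g/g,1/2)$, a single strategy achieves
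$$\mathbb E(G_n)\ge1-\frac Cg-\frac{Cg^2}{n}\qquad\text{for all }n.$$

*Proof.* For large $C$, the hypothesis forces $g$ to be large. Let $k=2^r\in[g,2g)$ and $\Lambda=16\ln g$.

Player 1 first plays stages $i=0,\dots,r-1$. Stage $i$ lasts $2T_i$ turns, where $T_i=\lceil2^i\Lambda/p\rceil$, and starts with $2^i$ groups of mass $2^{-i}$. He takes these groups in order, mining on the current leaf of each until he finds a block. He publishes that block in the turn in which the group next finds one. The group then splits in half.

Regard the $2^i$ initial groups as fixed sets of miners. By Chernoff bounds, the following hold except with probability $e^{-\Lambda/8}+2ke^{-\Lambda}$.

- Player 1 finds at least $2^i$ blocks in the first $T_i$ turns.
- Each set finds a block in the last $T_i$ turns.
- Each set finds at most $6\Lambda/p$ blocks during the stage.

Nobody capitulates while the height is at most $g$. So on these events every group is split, and the height rises by at most $6\Lambda/p$ per stage. For large $C$ we have $6r\Lambda/p\le g/2$. With probability $1-O(1/g)$, the stages therefore end with $k$ equal groups and height at most $g/2$.

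Player 1 now builds brooms with $L=1$, $m=g$ and $\theta=0$, so that $M=2g+1$ and $\kappa\le3k$. He builds the first one on the root and publishes it when the height reaches $g$. Its tips then defeat every other leaf. We count the wait for height $g$ as a round, and continue as in Lemma 1.

Within each of these rounds the $k$ leaves differ in height by at most $g$, so nobody capitulates. A round cannot end before some group finds $g/2$ blocks. Put $T=\lfloor kg/8\rfloor$, so that $pT\ge12k$. In $T$ turns, some group finds $g/2$ blocks with probability at most $k(e/4)^{g/2}$. Player 1 finds fewer than $6k$ blocks with probability at most $e^{-k}$.

Given the past, each round thus adds at least two brooms to the stock, except with probability $\varepsilon=O(1/g)$. Each round consumes one broom. By the gambler's ruin formula, the stock is ever insufficient with probability at most $\varepsilon/(1-\varepsilon)$.

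If nothing fails, a longest chain always contains at most $g$ honest blocks, and each height carries at most $k$ honest blocks. Hence $1-G_n\le gk/(n-S_n)$. Since $n-S_n\ge n/4$ except with probability $e^{-n/16}$, the result follows. ∎

The table in Section 1.1 now follows. The values $V_\infty=1$ come from Theorem 1. The remaining entries of its three rows come from Theorem 5, Corollary 1 and Theorem 3, respectively.

## 5 A Market Share Case Study

We apply these results to two defenses. The first protects only deep branches:
$$g_d(\ell)=\begin{cases}0,&\ell<d,\\ \ell,&\ell\ge d.\end{cases}$$
Miners follow the longest chain, except that a branch of at least $d$ blocks is given up only for a rival more than twice as long. This is a soft form of validation at depth $d$ [8], in the spirit of the penalty in [1].

**Theorem 6.** Let the tolerance be $g_d$ with $d\ge1$, and let $p\in(0,1/2)$. For a continuum with private ties, $V_\infty=1$. On the other hand, for any population and arbitrary ties,
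$$V_n\le\frac pq+\frac2{\sqrt n}+\frac{\sqrt{q/p}}{1-2\sqrt{pq}}\;n\,(4pq)^d.$$

*Proof.* The first assertion is a case of Theorem 2.

Let $t$ be the first time at which some occupied leaf $B$ is not deepest. Through turn $t$, every honest block is mined on a deepest block. So honest blocks have strictly increasing heights, all at most $H_{t-1}+1\le h(B)+1$.

Let $B^*$ be a deepest block at time $t$. It does not defeat $B$, so both branches have at least $d$ blocks. Let $Z$ be the last honest block, or the root, among the common ancestors of $B$ and $B^*$. Suppose $Z$ was found in turn $s$, and put $v=h(B)-h(Z)$.

Each height in $(h(Z),h(B)]$ carries a block of player 1 that descends from $Z$. On the common path this holds by the choice of $Z$. Above it, the two branches have distinct blocks at that height, and at most one of them is honest.

Among the $j=t-s\ge2d$ turns following $s$, player 1 therefore wins at least $v$, and the honest miners win at most $v+1$. So he wins at least $(j-1)/2$ of them. For fixed $s$ and $j$, Chernoff's bound gives this probability at most $\sqrt{q/p}\,(4pq)^{j/2}$. Summing over $s<n$ and $j\ge2d$ bounds $\mathbb P(t\le n)$ by the last term in the statement.

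If $t>n$, then $H_n\ge n-S_n$, and we conclude as in Proposition 1. ∎

For example, a miner with $10\%$ of the power has asymptotic value one under this rule. Yet no strategy gives him more than $1/9+o(1)$ for $1\ll n\ll(25/9)^d$.

The second defense is inertial mining with parameter $I$ [11]. A miner moves to the longest chain if it exceeds the second longest by at least $I$. Otherwise it walks from its block to a leaf, choosing children uniformly with a public coin. This differs from Definition 1 when there are three or more branches. Moreover, in the game of [11] a player cannot react to a block within the same turn. The attack survives both differences.

**Proposition 2.** In the game of [11], replace the public coin of inertial mining by independent private coins. Let $I$ be sufficiently large, and let $20\ln I/I^2\le p<1/2$. If the remaining power is divided equally among sufficiently many miners who follow the protocol, then player 1 can monopolize. In particular, the modified protocol is not an equilibrium.

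*Proof.* Use the parameters of Theorem 1 with $g=I-1$, and lengthen each handle by two blocks, to $m+g+2$.

In the turn after a branch has grown by $m$, player 1 publishes only the next handle. It leads every other chain by at least $g+1=I$, so all miners move to its end. In the following turn he publishes the $k$ tips, which starts a new round. An honest block found in that turn is one more sibling of the tips. Each miner then chooses independently and uniformly among $k$ or $k+1$ leaves of equal height.

While these branches stay within $g$ of one another, every miner follows its own branch. The estimate in the proof of Theorem 1 applies to both $k$ and $k+1$ branches. It gives $\mathbb E(X)\ge(10/9-o(1))k$ for a continuum, while a broom costs $(1+o(1))k$ blocks. The rounds are independent and identically distributed, so the arguments of Lemma 1 and Remark 1 complete the proof. ∎

Some questions remain open. Logarithmic factors separate our bounds on each of the two thresholds. In the middle regime we prove only a lower bound on the convergence time, and its constants make it a statement about very large $g$. We also do not determine which unbounded tolerances of order $O(\log\ell)$ keep the monopoly threshold positive.
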